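\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CON}{\mathcal{CON}}
\newcommand{\PCON}{\mathcal{PCON}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Stab}{Stab}

\title[Orthogonal approximations without symmetry]{Optimal completely orthogonal approximations to real symmetric tensors can break every permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real symmetric tensor always has a symmetric best rank-one approximation, and this is known to fail for orthogonal approximations of higher rank. We show that it can fail completely. For every order $d\ge3$, rank $r\ge2$ and dimension $n\ge r+2$, there is a non-empty open set of real symmetric tensors whose optimal completely orthogonal rank-$r$ approximations are fixed by no permutation of the modes except the identity. For rank two and odd order, the factors of a term can be forced arbitrarily close to any $d$ prescribed coplanar lines. If orthogonality is imposed in only some of the modes, at least two, and $n\ge r+4$, then the known symmetry among the unconstrained modes is all that can be guaranteed. Finally, at rank two, a set of $d^2$ orthogonality relations that guarantees a symmetric optimizer stops doing so, already in $\R^4$, when any one relation is removed.
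\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a real symmetric tensor of order $d$ on $\R^n$. Its optimal completely orthogonal approximations of rank $r$ are the solutions of
\begin{equation}\label{eq:intro}
\min_{\sigma_k,v_{kj}}\Big\{\Big\|T-\sum_{k=1}^r\sigma_k\bigotimes_{j=1}^d v_{kj}\Big\| : v_{1j},\ldots,v_{rj}\text{ are orthonormal for each }j\Big\}.
\end{equation}
The unknowns are $r$ weights and $d$ factor matrices $[v_{1j},\ldots,v_{rj}]$, one for each mode. A single factor matrix suffices when $d=2$, by the spectral theorem, and when $r=1$, by a theorem of Banach \cite{Banach}. Mickelin and Karaman \cite{MK} proved that it also suffices when $n=2$, and that it does not when $d=n=r=3$.

This leaves open how much symmetry can be lost. In their example, the tensor that outperforms the symmetric candidates is still invariant under cyclic permutations of the modes. They also showed that partial symmetry can always be imposed when only some modes are constrained. One might therefore expect a weak form of Banach's theorem, in which the number of distinct factor matrices is bounded in terms of $n$ and $r$. This would make the number of continuous unknowns in Equation~\eqref{eq:intro} independent of $d$. The present article shows that there is no such theorem. Already for $r=2$ and $n=4$, and however large $d$ is, it can be suboptimal to make any two factor matrices equal.

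\subsection{Related work}
Complete orthogonality was studied by Kolda \cite{Kolda}, and the approximation problem by Chen and Saad \cite{ChenSaad}. The symmetrization of $e_1\otimes e_2\otimes e_3$ is the counterexample both in \cite[Theorem~4.7]{MK} and in the work of Li, Usevich and Comon \cite[Example~5.5]{LUC}, who also asked about other ranks. We know of no earlier completely orthogonal counterexample of rank two, and of none that is shown to exclude partial symmetry.

At rank one, almost every symmetric tensor has a unique best approximation, which is then symmetric \cite{FO}. The exceptional tensors can have many optimizers. Carando and Rodr\'iguez \cite{CR} showed that, for $d\ge3$, a $d$-tuple of real unit vectors is optimal for some non-zero symmetric tensor exactly when it is coplanar. The tensors responsible are the binary Chebyshev forms $\re(x_1+ix_2)^d$ and their rotations; see also \cite{AKU}. These are our building blocks. At rank one their asymmetric optimizers always tie with symmetric ones, and our task is to break the tie using a second term.

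The degree principles of Timofte \cite{Timofte} and of Riener and Schabert \cite{RS} give conditions under which a symmetric function has an optimizer with few distinct coordinates. From \cite{RS} we borrow the device of optimizing over the polynomial whose roots are the coordinates. There, linearity in the coefficients makes roots collide. We construct an objective that is strictly concave in the coefficients, which keeps the roots apart.

\subsection{Contributions}
Our results concern real tensors of any order $d\ge3$. The main result, Theorem~\ref{thm:main}, gives for each $r\ge2$ and $n\ge r+2$ a non-empty open set of symmetric tensors for which every solution of Equation~\eqref{eq:intro} has trivial stabilizer. Each of these tensors has at least $d!$ optimal approximations. By Banach's theorem, the bound $r\ge2$ is best possible. The result follows from Theorem~\ref{thm:prescribe}, which prescribes the optimal rank-two approximations to any accuracy. For odd $d$, every configuration of $d$ lines in a plane can be prescribed. For even $d$, we need the lines to be sufficiently clustered.

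We also show that two positive results of \cite{MK} are sharp. When orthogonality is required only in a set $P$ of modes, some optimizer is symmetric in the remaining modes \cite[Theorem~4.10]{MK}. For $|P|\ge2$, $r\ge2$ and $n\ge r+4$, no further permutation can be added to this guarantee. When every factor of each term must be orthogonal to every factor of the other terms, some optimizer is symmetric \cite[Theorem~4.11]{MK}. For $r=2$ and $n=4$, none of these $d^2$ relations can be omitted (Theorem~\ref{thm:pattern}). No proof uses numerical computation.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:aux} reduces the problem to rank two, and then to an optimization problem over angles. Section~\ref{sec:main} contains the constructions.

\section{Notation and definitions}\label{sec:notation}
Throughout, $d\ge3$ and $[d]=\{1,\ldots,d\}$. Tensors carry the Frobenius inner product and norm, and $S^d(\R^n)$ is the space of symmetric tensors. For a tuple $x=(x_1,\ldots,x_d)$, we write $T(x)=\langle T,x_1\otimes\cdots\otimes x_d\rangle$. A permutation $\varphi$ of $[d]$ acts linearly on tensors by $(\bigotimes_jx_j)^\varphi=\bigotimes_jx_{\varphi(j)}$, and $\Stab(Y)=\{\varphi:Y^\varphi=Y\}$.

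Fix a non-empty set $P\subseteq[d]$ and put $p=|P|$. Let $G_P$ be the group of permutations that fix each element of $P$. For $r\le n$, call $r$ tuples of unit vectors $v_k=(v_{k1},\ldots,v_{kd})$ \emph{feasible} if $v_{kj}\perp v_{k'j}$ for all $k\ne k'$ and $j\in P$. As in \cite{MK}, $\PCON_{r,P}$ is the set of \emph{partially orthogonal} tensors $\sum_k\sigma_k\bigotimes_jv_{kj}$ with feasible factors. The \emph{completely orthogonal} tensors form the set $\CON_r=\PCON_{r,[d]}$.

Whenever the $r$ rank-one terms are orthonormal, we have (cf.\ \cite{ChenSaad})
\begin{equation}\label{eq:pyth}
\Big\|T-\sum_k\sigma_k\bigotimes_jv_{kj}\Big\|^2=\|T\|^2-F_T+\sum_k\big(\sigma_k-T(v_k)\big)^2,
\qquad F_T:=\sum_kT(v_k)^2 .
\end{equation}
The optimal approximations in $\PCON_{r,P}$ are therefore the tensors $\sum_kT(v_k)\bigotimes_jv_{kj}$, where the feasible family $(v_k)$ maximizes $F_T$.

We will use two consequences of compactness.
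\begin{itemize}
\item \emph{Stability.} If all optimal approximations of $T$ lie in an open set, then so do those of every tensor close to $T$. This holds because a limit of maximizers for tensors converging to $T$ is a maximizer for $T$.
\item \emph{Penalization.} Let $h,h'$ be continuous on a compact metric space, with $\max h=0$. As $N\to\infty$, the maximizers $x_N$ of $Nh+h'$ accumulate only at maximizers of $h'$ on $\{h=0\}$. Indeed, $Nh(x_N)+h'(x_N)\ge\max_{\{h=0\}}h'$, so $h(x_N)\to0$ and $h'(x_N)\ge\max_{\{h=0\}}h'$.
\end{itemize}

\section{Orthogonal approximations of perturbed tensors}\label{sec:aux}
We begin by showing that a lack of symmetry passes from one rank to the next.

\begin{lemma}\label{lem:rank}
Let $p\ge2$, $r\le n$ and $T\in S^d(\R^n)$. Suppose that every optimal approximation of $T$ in $\PCON_{r,P}$ has stabilizer contained in $G_P$. For all large $K$, the same holds for the optimal approximations of $T+Ke_{n+1}^{\otimes d}\in S^d(\R^{n+1})$ in $\PCON_{r+1,P}$.
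\end{lemma}

\begin{proof}
Let $Y_K$ be an optimal approximation, with factors $v_{kj}=x_{kj}+y_{kj}e_{n+1}$, where $0\le k\le r$ and $x_{kj}\in\R^n$. Put $a_k=\prod_jy_{kj}$ and $b_k=T(x_k)$. Let $M$ be the maximum of $F_T$ at rank $r$. Adjoining the term $e_{n+1}^{\otimes d}$ to a maximizer for $T$ shows that
\begin{equation}\label{eq:heavy}
\sum_k(Ka_k+b_k)^2\ge K^2+M.
\end{equation}
For distinct $j,j'\in P$, orthonormality gives $\sum_k|a_k|\le\sum_k|y_{kj}y_{kj'}|\le1$. Order the terms so that $|a_0|=1-\delta$ is the largest of the $|a_k|$. Then
\[
\sum_ka_k^2\le1-\delta,\qquad \sum_{k\ge1}|a_k|\le\delta,\qquad \|x_{0j}\|^2\le1-a_0^2\le2\delta .
\]
In particular, $\prod_j\|x_{0j}\|\le2\delta$ and $|\sum_ka_kb_k|\le3\delta\|T\|$. Equation~\eqref{eq:heavy} now yields
\[
(K^2-6K\|T\|)\,\delta\le\sum_kb_k^2-M .
\]
Hence $\delta=O(K^{-2})$, and $\sum_kb_k^2\ge M$ for large $K$. The orthogonal projection of $Y_K$ onto $(\R^n)^{\otimes d}$ is therefore $\sum_{k\ge1}b_k\bigotimes_jx_{kj}+O(1/K)$.

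Let $K\to\infty$ along a sequence on which all factors converge. For $k\ge1$, write the limit of $x_{kj}$ as $t_{kj}\hat x_{kj}$, with $\|\hat x_{kj}\|=1$ and $0\le t_{kj}\le1$, and put $t_k=\prod_jt_{kj}$. The family $(\hat x_k)$ is feasible, because $v_{0j}\to\pm e_{n+1}$. Since $b_0\to0$,
\[
M\le\sum_{k\ge1}t_k^2\,T(\hat x_k)^2\le\sum_{k\ge1}T(\hat x_k)^2\le M .
\]
Thus $(\hat x_k)$ is a maximizer, and $t_k=1$ whenever $T(\hat x_k)\ne0$. The projections of $Y_K$ consequently converge to an optimal approximation of $T$. A permutation that fixes $Y_K$ for arbitrarily large $K$ fixes such a limit, and so belongs to $G_P$.
\end{proof}

For the rest of this section, $r=2$ and $n\ge4$. For $2m\le n$, define the isometry $\iota_m:\C\to\R^n$ by $\iota_mz=(\re z)e_{2m-1}+(\im z)e_{2m}$, and let $E_m$ be its image. Multilinear maps on $\C$ are understood to be multilinear over $\R$. We fix
\begin{itemize}
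\item complex numbers $\alpha_1,\alpha_2$ of modulus one,
\item symmetric multilinear forms $A,B:\C^d\to\R$,
\item symmetric multilinear maps $f:\C^{d-1}\to E_1^\perp$ and $g:\C^{d-1}\to E_1$.
\end{itemize}
For $z\in\C^d$, let $f_j(z)$ be the value of $f$ on $z$ with its $j$th entry omitted, and define $g_j$ likewise. If $x_j\in\R^n$ has components $\iota_1z_j$ in $E_1$ and $\iota_2w_j$ in $E_2$, set
\begin{equation}\label{eq:Teps}
\begin{split}
T_\eps(x)={}&\re\Big(\bar\alpha_1\prod_jz_j\Big)+\re\Big(\bar\alpha_2\prod_jw_j\Big)\\
&+\eps\sum_j\langle f_j(z)+g_j(w),x_j\rangle+\frac{\eps^2}2\big(A(z)+B(w)\big).
\end{split}
\end{equation}
This defines a symmetric tensor, and $T_0$ is a sum of two Chebyshev forms. Put
\begin{align*}
Z&=\Big\{z\in\C^d:|z_j|=1,\ \prod_jz_j=\alpha_1\Big\}, & \Phi_1(z)&=A(z)+\sum_j\|f_j(z)\|^2,\\
W&=\Big\{w\in\C^d:|w_j|=1,\ \prod_jw_j=\alpha_2\Big\}, & \Phi_2(w)&=B(w)+\sum_j\|g_j(w)\|^2 .
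\end{align*}
Implied constants in this section may depend on the fixed data.

\begin{lemma}\label{lem:expand}
Let $x_j=\rho_j\iota_1z_j+\xi_j$ be unit vectors, where $\rho_j\ge0$, $|z_j|=1$ and $\xi_j\perp E_1$. Put $\tau^2=\sum_j\|\xi_j\|^2$. If $0<\eps\le1$ and $T_\eps(x)\ge0$, then
\[
T_\eps(x)^2\le1+\eps^2\Phi_1(z)-\sum_j\|\xi_j-\eps f_j(z)\|^2+O\big((\tau+\eps)^3\big),
\]
with equality if $z\in Z$. The same holds with $\iota_2,E_2,\Phi_2,g,W$ in place of $\iota_1,E_1,\Phi_1,f,Z$.
\end{lemma}

\begin{proof}
We have $\rho_j=1+O(\tau^2)$ and $\prod_j\rho_j=1-\tau^2/2+O(\tau^4)$. The components of the $x_j$ in $E_2$ are $O(\tau)$. As $d\ge3$, this gives
\[
T_\eps(x)=\re\Big(\bar\alpha_1\prod_jz_j\Big)\prod_j\rho_j+\eps\sum_j\langle f_j(z),\xi_j\rangle+\frac{\eps^2}2A(z)+O\big((\tau+\eps)^3\big).
\]
The real part is at most $1$, and equals $1$ on $Z$. The claim follows by squaring and completing the square in each $\xi_j$. The argument for $E_2$ is the same.
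\end{proof}

The two terms of an approximation may lie near different planes or near the same plane. Accordingly, let $X$ be the disjoint union of the compact sets
\begin{align*}
X_{12}&=Z\times W,\\
X_{11}&=\{(z,z')\in Z\times Z: z_j'=\pm iz_j\text{ for }j\in P\},\\
X_{22}&=\{(w,w')\in W\times W: w_j'=\pm iw_j\text{ for }j\in P\}.
\end{align*}
Through $\iota_1$ and $\iota_2$, each point of $X$ is a feasible pair. Given functions $\phi_1$ on $Z$ and $\phi_2$ on $W$, let $\phi_1\oplus\phi_2$ be the function on $X$ that equals $\phi_1(z)+\phi_2(w)$, $\phi_1(z)+\phi_1(z')$ and $\phi_2(w)+\phi_2(w')$ on the three parts. Any function defined only on $X_{12}$ is extended by zero to $X_{11}\cup X_{22}$. Define
\begin{equation}\label{eq:Phi}
\Phi=\Phi_1\oplus\Phi_2-\frac12\sum_{j\in P}\gamma_j^2,\qquad
\gamma_j(z,w)=\langle f_j(z),\iota_2w_j\rangle+\langle g_j(w),\iota_1z_j\rangle .
\end{equation}
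This function governs the approximation problem to second order in $\eps$.

\begin{proposition}\label{prop:reduce}
\begin{enumerate}
\item For each $(z,w)\in X_{12}$, there are feasible pairs with $F_{T_\eps}=2+\eps^2\Phi(z,w)+O(\eps^3)$.
\item Let $(u^\eps,v^\eps)$ be feasible pairs with $F_{T_\eps}\ge2-O(\eps^2)$, for a sequence $\eps\to0^+$. After passing to a subsequence, changing signs of factors and possibly exchanging the two tuples, these pairs converge to a point $\omega\in X$, and $F_{T_\eps}\le2+\eps^2\Phi(\omega)+o(\eps^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first statement, put $\hat\xi_j=f_j(z)-\frac12\gamma_j\iota_2w_j$ and $\hat\eta_j=g_j(w)-\frac12\gamma_j\iota_1z_j$ for $j\in P$. For $j\notin P$, put $\hat\xi_j=f_j(z)$ and $\hat\eta_j=g_j(w)$. Since $\hat\xi_j\perp E_1$ and $\hat\eta_j\in E_1$, the vectors $\iota_1z_j+\eps\hat\xi_j$ and $\iota_2w_j+\eps\hat\eta_j$ are exactly orthogonal for $j\in P$. Normalize them and apply Lemma~\ref{lem:expand}.

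For the second statement, the AM--GM inequality shows that every tuple of unit vectors satisfies
\[
|T_0(x)|\le\Big(\frac1d\sum_j|z_j|^2\Big)^{d/2}+\Big(\frac1d\sum_j|w_j|^2\Big)^{d/2}\le1,
\]
in the notation of Equation~\eqref{eq:Teps}. Since $d>2$, we have $T_0(x)=1$ only if $x\in\iota_1Z$ or $x\in\iota_2W$. Any limit of the given pairs has $F_{T_0}=2$. After the permitted changes, they thus converge to some $\omega\in X$, and $T_\eps(u^\eps),T_\eps(v^\eps)\to1$.

Apply Lemma~\ref{lem:expand} to each tuple, using the plane that contains its limit. Let $\xi_j,\eta_j$ be the components orthogonal to these planes, and let $\tau_u,\tau_v\to0$ be the corresponding values of $\tau$. Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we obtain
\[
\tfrac12(\tau_u^2+\tau_v^2)\le O(\eps^2+\tau_u^3+\tau_v^3).
\]
So $\tau_u,\tau_v=O(\eps)$, and the error terms in the lemma are $O(\eps^3)$. If $\omega\in X_{11}\cup X_{22}$, the claim follows by discarding the subtracted squares.

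If $\omega=(z,w)\in X_{12}$, we may assume that $\xi_j/\eps\to\hat\xi_j$ and $\eta_j/\eps\to\hat\eta_j$. For $j\in P$, divide $\langle u_j^\eps,v_j^\eps\rangle=0$ by $\eps$ and take the limit. This gives $\langle\hat\xi_j,\iota_2w_j\rangle+\langle\hat\eta_j,\iota_1z_j\rangle=0$. By Cauchy--Schwarz,
\[
\|\hat\xi_j-f_j(z)\|^2+\|\hat\eta_j-g_j(w)\|^2\ge\tfrac12\gamma_j(z,w)^2,
\]
and the claim follows again.
\end{proof}

Write $Y(z,w)=\bigotimes_j\iota_1z_j+\bigotimes_j\iota_2w_j$.

\begin{corollary}\label{cor:reduce}
Suppose that all maximizers of $\Phi$ on $X$ lie in $X_{12}$. As $\eps\to0^+$, the optimal approximations of $T_\eps$ in $\PCON_{2,P}$ approach the set of tensors $Y(z,w)$ for which $(z,w)$ maximizes $\Phi$.
\end{corollary}

\begin{proof}
By the first part of Proposition~\ref{prop:reduce}, optimal pairs have $F_{T_\eps}\ge2+\eps^2\max\Phi-O(\eps^3)$. By the second part, every sequence of them has a subsequence that converges, up to signs and order, to a maximizer of $\Phi$. Both weights then tend to $1$.
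\end{proof}

\section{Asymmetric approximations to symmetric tensors}\label{sec:main}
We now choose the data in Equation~\eqref{eq:Teps}. Table~\ref{tab:summary} compares the outcome with the known positive results. Section~\ref{sec:poly} describes the functions $\Phi$ that we can produce, Section~\ref{sec:proofs} proves the main theorems, and Section~\ref{sec:pattern} treats orthogonality between different modes.

\begin{table}[ht]
\footnotesize
\caption{Symmetry of optimal approximations over $\R$, for $d\ge3$.}\label{tab:summary}
\begin{tabular}{p{0.2\textwidth}|p{0.28\textwidth}|p{0.4\textwidth}}
\textbf{Constraint} & \textbf{Guaranteed by \cite{Banach,MK}} & \textbf{This article}\\ \hline
$\CON_r$ & Full symmetry if $r=1$ or $n=2$ & None is guaranteed if $r\ge2$ and $n\ge r+2$ (Thm.~\ref{thm:main})\\ \hline
$\PCON_{r,P}$ & Invariance under $G_P$ & No more is guaranteed if $r,p\ge2$ and $n\ge r+4$ (Thm.~\ref{thm:main})\\ \hline
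$v_{kj}\perp v_{k'j'}$ for all $j,j'$ and $k\ne k'$ & Full symmetry & Every relation is needed if $r=2$ and $n=4$ (Thm.~\ref{thm:pattern})\\ \hline
\end{tabular}
\end{table}

\subsection{Polynomial formulation of the reduced problem}\label{sec:poly}
For a tuple $z$ of $d$ complex numbers of modulus one, let
\[
q_z(t)=\prod_{j=1}^d(1-t\bar z_j^2).
\]
This polynomial determines the $z_j$ up to signs and order. Call a real function on $Z$ \emph{affine} if it is a real-affine function of the coefficients of $q_z$, and similarly on $W$. For example, $\sum_jQ(z_j)$ is affine for every real quadratic form $Q$ on $\C$. Indeed, $Q(\zeta)=c+\re(c'\bar\zeta^2)$ on the unit circle, and $\sum_j\bar z_j^2=-q_z'(0)$.

\begin{lemma}\label{lem:affine}
Let $f$ be given, let $\phi_1,\phi_2$ be affine functions on $Z,W$, and let $\ell:\C\times\C\to\R$ be bilinear. One can choose $g,A,B$ so that, for $z\in Z$, $w\in W$ and $\zeta\in\C$,
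\[
\Phi_1(z)=\phi_1(z)+\sum_j\|f_j(z)\|^2,\qquad\Phi_2(w)=\phi_2(w),\qquad\langle g_j(w),\iota_1\zeta\rangle=\ell(\zeta,w_j).
\]
\end{lemma}

\begin{proof}
On $Z$ we have $q_z(t)=\bar\alpha_1\prod_j(z_j-t\bar z_j)$. The coefficients on the right are symmetric and multilinear in $z$, and the constant coefficient equals $1$ on $Z$. Every affine function on $Z$ is therefore the restriction of a symmetric multilinear form. The same is true on $W$.

Write $\ell(\zeta,\zeta')=\langle M\zeta',\iota_1\zeta\rangle$ with $M:\C\to E_1$ linear over $\R$, and put $g(w_1,\ldots,w_{d-1})=M(\alpha_2\overline{w_1\cdots w_{d-1}})$. On $W$ we have $g_j(w)=Mw_j$, so $\sum_j\|g_j(w)\|^2$ is affine. Let $A$ and $B$ extend $\phi_1$ and $\phi_2-\sum_j\|g_j\|^2$.
\end{proof}

The remaining term $\sum_j\|f_j(z)\|^2$ is a sum of squares. It can nevertheless be strictly concave as a function of $q_z$, once a single value of $q_z$ is held fixed. This is the central step of the construction.

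\begin{proposition}\label{prop:concave}
Let $0<\beta<1$. There are a symmetric multilinear map $f^0:\C^{d-1}\to\C$ and a Hermitian form $H$ on the complex polynomials of degree at most $d$ such that
\begin{enumerate}
\item $\sum_j|f_j^0(z)|^2=H(q_z)$ whenever $|z_1|=\cdots=|z_d|=1$,
\item $H(q)<0$ whenever $q\ne0$ and $q(\beta)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\nu\in\mathbb{Z}+\frac12$ with $\nu>2d$. Define a $\C$-linear functional on polynomials by $L(t^m)=\beta^m/(\nu-m)$, so that $|L(t^m)|\le2\beta^m$. For $q=\sum_{m=0}^dc_mt^m$, set
\begin{align*}
f^0(z_1,\ldots,z_{d-1})&=L\Big(\prod_{j=1}^{d-1}(z_j-t\bar z_j)\Big),\\
H(q)&=\sum_{k=0}^\infty\ \sum_{l,m=0}^d(d-l-m)\,c_l\bar c_m\,L(t^{k+l})L(t^{k+m}).
\end{align*}

For the first statement, let $q=q_z$, $a_j=\bar z_j^2$ and $q_j=q/(1-ta_j)$. Then $|f_j^0(z)|=|L(q_j)|$. Let a bar on a polynomial denote conjugation of its coefficients. Multiply
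\[
1-st=(1-sa_j)(1-t\bar a_j)+sa_j(1-t\bar a_j)+t\bar a_j(1-sa_j)
\]
by $q_j(s)\bar q_j(t)$ and sum over $j$. Since $q'=-\sum_ja_jq_j$, we obtain
\begin{equation}\label{eq:SC}
\begin{split}
(1-st)\sum_jq_j(s)\bar q_j(t)&=d\,q(s)\bar q(t)-sq'(s)\bar q(t)-tq(s)\bar q'(t)\\
&=\sum_{l,m}(d-l-m)c_l\bar c_ms^lt^m .
\end{split}
\end{equation}
This is a classical identity of Schur--Cohn type; see \cite{KN}. Multiply Equation~\eqref{eq:SC} by $(st)^k$ and apply $L$ in each variable. The left side becomes $\sum_j\big(|L(t^kq_j)|^2-|L(t^{k+1}q_j)|^2\big)$. Summing over $k\ge0$ gives $\sum_j|L(q_j)|^2=H(q)$.

For the second statement, put $x_m=c_m\beta^m$, so that $\sum_mx_m=q(\beta)=0$. In the definition of $H$, substitute
\[
d-l-m=(\nu-k-l)+(\nu-k-m)-(2\nu-2k-d).
\]
The first two summands produce a factor $\sum_lx_l$ or $\sum_m\bar x_m$, and so contribute nothing. Hence
\begin{equation}\label{eq:negative}
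H(q)=-\sum_{k=0}^\infty(2\nu-2k-d)\,\beta^{2k}\,\Big|\sum_{m=0}^d\frac{x_m}{\nu-k-m}\Big|^2 .
\end{equation}
Let $\nu\to\infty$, with $d$ and $\beta$ fixed. The Cauchy matrix $\big(1/(\nu-k-m)\big)_{k,m=0}^d$ is invertible, and the entries of its inverse are rational functions of $\nu$. For large $\nu$, the terms with $k\le d$ in Equation~\eqref{eq:negative} therefore contribute at most $-\nu^{-C}\|x\|^2$, where $C$ is independent of $\nu$ and $x$. Only terms with $k>\nu-d/2$ can be positive. Their sum is at most
\[
4(d+1)\|x\|^2\sum_{k>\nu-d/2}(2k+d-2\nu)\beta^{2k}=O(\beta^{2\nu})\|x\|^2 .
\]
For large $\nu$, the negative contribution dominates for all $x\ne0$.
\end{proof}

\subsection{Main results}\label{sec:proofs}
Given angles $\theta=(\theta_j)_{j\in P}$, let $Y_\theta=Y(z,w)$, where $z_j=w_j=e^{i\theta_j}$ for $j\in P$, and $z_j=1$, $w_j=i$ for $j\notin P$. In the completely orthogonal case,
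\[
Y_\theta=\bigotimes_{j=1}^d(\cos\theta_j\,e_1+\sin\theta_j\,e_2)+\bigotimes_{j=1}^d(\cos\theta_j\,e_3+\sin\theta_j\,e_4).
\]

\begin{theorem}\label{thm:prescribe}
Let $d\ge3$ and $\emptyset\ne P\subseteq[d]$. Let $n\ge4$ if $P=[d]$, and $n\ge6$ otherwise. If $p$ is odd, let the angles $\theta_j$ be arbitrary. If $p$ is even, assume that
\begin{equation}\label{eq:cluster}
\re\Big[\Big(\sum_{j\in P}e^{2i\theta_j}\Big)^2\Big]>p(p-2).
\end{equation}
For every $\delta>0$, there is a non-empty open set of tensors in $S^d(\R^n)$ for which each optimal approximation $Y$ in $\PCON_{2,P}$ satisfies $\|Y-Y_\theta^\varphi\|<\delta$ for some permutation $\varphi$ of $P$.
\end{theorem}

\begin{proof}
By perturbing the angles and decreasing $\delta$, we may assume that the $\theta_j$ are distinct modulo $\pi$. For a small $\beta>0$, define
\[
z_j^*=e^{i\theta_j},\quad w_j^*=\frac{z_j^*-\beta\bar z_j^*}{|z_j^*-\beta\bar z_j^*|}\quad(j\in P),\qquad\quad z_j^*=1,\quad w_j^*=i\quad(j\notin P),
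\]
and put $\alpha_1=\prod_jz_j^*$ and $\alpha_2=\prod_jw_j^*$. We require $(1+\beta)^p<2$ and $\|Y(z^*,w^*)-Y_\theta\|<\delta$. One more smallness condition on $\beta$ appears in Step~2.

We construct continuous functions $h_1,h_2,h_3$ on $X$ whose successive maximization gives sets $\Omega_1\supseteq\Omega_2\supseteq\Omega_3$, each containing $(z^*,w^*)$. The first function ties $w$ to $z$, the second fixes $q_z(\beta)$, and the third fixes $q_z$.

\emph{Step 1: tying the two terms together.} Define the bilinear forms
\[
\ell_\pm(\zeta,\zeta')=\im(\zeta'\bar\zeta)\pm\beta\im(\zeta'\zeta).
\]
For $|\zeta|=|\zeta'|=1$, the form $\ell_-$ vanishes exactly when $\zeta'$ is a real multiple of $\zeta-\beta\bar\zeta$. Moreover, the identity $\sin(b-a)\sin(b+a)=\sin^2b-\sin^2a$ gives
\begin{equation}\label{eq:ell}
\ell_+(\zeta,\zeta')^2-\ell_-(\zeta,\zeta')^2=4\beta\big(1-(\im\zeta)^2-(\re\zeta')^2\big).
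\end{equation}
Let
\[
h_1=4\beta\bigg[\Big(\frac p2-\sum_{j=1}^d(\im z_j)^2\Big)\oplus\Big(\frac p2-\sum_{j=1}^d(\re w_j)^2\Big)\bigg]-\sum_{j\in P}\ell_+(z_j,w_j)^2 .
\]
By Equation~\eqref{eq:ell} and the definitions of $X_{11}$ and $X_{22}$,
\[
h_1=\begin{cases}
-\sum_{j\in P}\ell_-(z_j,w_j)^2-4\beta\sum_{j\notin P}\big((\im z_j)^2+(\re w_j)^2\big)&\text{on }X_{12},\\
-4\beta\sum_{j\notin P}\big((\im z_j)^2+(\im z_j')^2\big)&\text{on }X_{11},\\
-4\beta\sum_{j\notin P}\big((\re w_j)^2+(\re w_j')^2\big)&\text{on }X_{22}.
\end{cases}
\]
Thus $h_1\le0$, and its zero set $\Omega_1$ contains $(z^*,w^*)$. On $\Omega_1$, the entries outside $P$ are $\pm1$ for tuples in $Z$ and $\pm i$ for tuples in $W$.

\emph{Step 2: fixing one value of $q_z$.} Consider the affine functions
\[
\lambda(z)=\re\frac{q_z(\beta)}{q_{z^*}(\beta)},\qquad\mu(w)=\re\frac{q_w(-\beta)}{q_{w^*}(-\beta)},
\]
and let $h_2=(1-\kappa-\lambda)\oplus(1+\kappa-\mu)$, with a constant $\kappa$ to be chosen. On $\Omega_1$, the factors with $j\notin P$ cancel in both quotients. There we may replace $q_z$ by $R_z(t)=\prod_{j\in P}(1-t\bar z_j^2)$, and likewise $q_w$ by $R_w$. Put $R_*=R_{z^*}(\beta)$.

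First let $(z,w)\in\Omega_1\cap X_{12}$, and put $a_j=\bar z_j^2$ and $b_j=\bar w_j^2$. For $j\in P$, the equation $\ell_-(z_j,w_j)=0$ gives $b_j=(a_j-\beta)/(1-\beta a_j)$. Therefore
\begin{equation}\label{eq:moebius}
\prod_{j\in P}\frac{b_j}{a_j}=\frac{\overline{R_z(\beta)}}{R_z(\beta)},\qquad R_w(-\beta)=\frac{(1-\beta^2)^p}{R_z(\beta)} .
\end{equation}
The product on the left is constant on $\Omega_1\cap X_{12}$, because the products over all $j$ and the factors outside $P$ are fixed. Hence $R_z(\beta)/R_*$ is real. It is positive, because $(1+\beta)^p<2$ puts both $R_z(\beta)$ and $R_*$ in the open right half-plane. Equation~\eqref{eq:moebius} now gives $\mu=1/\lambda$, and so
\[
h_2=2-\lambda-1/\lambda\le0,
\]
with equality exactly when $q_z(\beta)=q_{z^*}(\beta)$.

Next let $(z,z')\in\Omega_1\cap X_{11}$. Then $\prod_j(z_j')^2=(-1)^p\prod_jz_j^2$, while both products equal $\alpha_1^2$. So this set is empty if $p$ is odd, and the same holds for $\Omega_1\cap X_{22}$. In that case we take $\kappa=0$.

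Suppose that $p$ is even. Since $R_{z'}(t)=R_z(-t)$, the sum $R_z(\beta)+R_{z'}(\beta)$ differs from $2$ by at most $p(p-1)\beta^2+O(\beta^4)$. The same bound holds for $R_w(-\beta)+R_{w'}(-\beta)$ on $X_{22}$. Let $m_1$ be the minimum of $\lambda(z)+\lambda(z')$ on $\Omega_1\cap X_{11}$, and $m_2$ the minimum of $\mu(w)+\mu(w')$ on $\Omega_1\cap X_{22}$. Using Equation~\eqref{eq:moebius} for $(z^*,w^*)$, we get
\begin{align*}
m_1&\ge2\re(1/R_*)-p(p-1)\beta^2-O(\beta^3),\\
m_2&\ge2(1-\beta^2)^{-p}\re R_*-p(p-1)\beta^2-O(\beta^3),
\end{align*}
where the implied constants depend only on $p$. With $s=\sum_{j\in P}e^{-2i\theta_j}$, we have $R_*=1-\beta s+O(\beta^2)$, and hence $R_*+1/R_*=2+\beta^2s^2+O(\beta^3)$. It follows that
\[
m_1+m_2\ge4+2\beta^2\big(\re(s^2)-p(p-2)\big)-O(\beta^3).
\]
By Equation~\eqref{eq:cluster}, we can take $\beta$ so small that $m_1+m_2>4$. The choice $\kappa=(m_2-m_1)/4$ then gives $h_2\le2-(m_1+m_2)/2<0$ on $\Omega_1\cap(X_{11}\cup X_{22})$.

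For either parity, $h_2\le0$ on $\Omega_1$, and its zero set there is
\[
\Omega_2=\{(z,w)\in\Omega_1\cap X_{12}:q_z(\beta)=q_{z^*}(\beta)\}.
\]

\emph{Step 3: fixing $q_z$.} Take $f^0$ and $H$ from Proposition~\ref{prop:concave}, and let
\[
h_3=H(q_z-q_{z^*})\oplus0 .
\]
On $\Omega_2$ we have $h_3\le0$, with equality exactly when $q_z=q_{z^*}$. Let $\Omega_3\subseteq\Omega_2$ be this zero set. For $(z,w)\in\Omega_3$, there is a permutation $\varphi$ of $P$, extended by the identity, with $z_j=\pm z^*_{\varphi(j)}$ for all $j$. By Step~1, also $w_j=\pm w^*_{\varphi(j)}$. In each tuple the signs multiply to $1$, since the product of the entries is fixed. Hence $Y(z,w)=Y(z^*,w^*)^\varphi$.

Let $U$ be the set of $(z,w)\in X_{12}$ such that the numbers $z_j^2$, $j\in P$, are distinct and $\|Y(z,w)-Y_\theta^\varphi\|<\delta$ for some permutation $\varphi$ of $P$. This is an open neighborhood of $\Omega_3$ in $X$. By penalization, we can fix $N$ so large that all maximizers of
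\[
h=Nh_2+h_3
\]
on $\Omega_1$ lie in $U$.

\emph{Step 4: choosing the tensor.} By Corollary~\ref{cor:reduce} and stability, it suffices to choose $f,g,A,B$ so that all maximizers of $\Phi$ lie in $U$. Note that $H(q_z-q_{z^*})-\sum_j|f^0_j(z)|^2$ is affine, by the first part of Proposition~\ref{prop:concave}.

Suppose that $P\ne[d]$, so that $n\ge6$. Take $f=\iota_3f^0$ and $\ell=\sqrt2K\ell_+$ in Lemma~\ref{lem:affine}. Since $E_3\perp E_2$, we have $\gamma_j=\sqrt2K\ell_+(z_j,w_j)$. We can thus choose the affine parts so that $\Phi=K^2h_1+h$. By penalization, its maximizers lie in $U$ when $K$ is large.

Suppose that $P=[d]$. Take instead $f=\iota_2f^0$ and $\ell=\sqrt2K\ell_-$, and choose the affine parts so that $\Phi_1\oplus\Phi_2=h$. Then
\[
\Phi=h-\sum_{j=1}^d(K\ell_j+\chi_j)^2,\qquad\ell_j=\ell_-(z_j,w_j),\quad\chi_j=\frac{\langle f_j(z),\iota_2w_j\rangle}{\sqrt2}.
\]
Here $\chi_j$ does not depend on $K$, and $\Omega_1$ is the common zero set of the $\ell_j$. Let $\omega=(z,w)\in U$ maximize $h$ on $\Omega_1$.

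We claim that $(\ell_1,\ldots,\ell_d):X_{12}\to\R^d$ is a submersion at $\omega$. Let $\dot a_j$ and $\dot b_j$ be variations of the arguments of $z_j$ and $w_j$. They are constrained only by $\sum_j\dot a_j=\sum_j\dot b_j=0$. The differential of $\ell_j$ at $\omega$ is a non-zero multiple of
\[
\dot b_j-c_j\dot a_j,\qquad c_j=\frac{1-\beta^2}{1+\beta^2-2\beta\re(z_j^2)},
\]
because $c_j$ is the derivative of $\arg(z_j-\beta\bar z_j)$ with respect to $\arg z_j$. A relation $\sum_jt_j(\dot b_j-c_j\dot a_j)=0$ forces both $t_j$ and $t_jc_j$ to be independent of $j$. The $z_j^2$ are $d\ge3$ distinct points of the unit circle, so the $c_j$ are not all equal. Hence all $t_j$ vanish, which proves the claim.

For large $K$, there are consequently points $\omega_K\to\omega$ with $\ell_j(\omega_K)=-\chi_j(\omega)/K$ for all $j$. Evaluating $\Phi$ there shows that $\liminf_{K\to\infty}\max\Phi\ge h(\omega)$. At maximizers of $\Phi$, the numbers $K\ell_j$ therefore stay bounded, so all limit points of maximizers lie in $\Omega_1$. Since $\Phi\le h$, these limit points maximize $h$ on $\Omega_1$. All maximizers of $\Phi$ thus lie in $U$ when $K$ is large.
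\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $r\ge2$.
\begin{enumerate}
\item If $n\ge r+2$, there is a non-empty open set of tensors in $S^d(\R^n)$ for which every optimal approximation in $\CON_r$ has trivial stabilizer. Each of these tensors has at least $d!$ optimal approximations.
\item If $n\ge r+4$ and $P\subseteq[d]$ has $p\ge2$ elements, there is a non-empty open set of tensors in $S^d(\R^n)$ for which every optimal approximation $Y$ in $\PCON_{r,P}$ satisfies $\Stab(Y)\subseteq G_P$. For $r=2$, this also holds when $p=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both statements together, taking $P=[d]$ for the first. Choose distinct small positive angles $\theta_j$, $j\in P$. Equation~\eqref{eq:cluster} holds, since its left side tends to $p^2$ as the angles tend to zero.

A permutation that fixes $Y_\theta$ fixes its projection $\bigotimes_j\iota_1z_j$ onto $E_1^{\otimes d}$. It must then send each mode to a mode with a parallel factor. The factor in a mode of $P$ is parallel to no other factor, so $\Stab(Y_\theta)\subseteq G_P$. The same applies to $Y_\theta^\varphi$ for each permutation $\varphi$ of $P$. The condition $\Stab(Y)\subseteq G_P$ is open, so Theorem~\ref{thm:prescribe} with small $\delta$ proves the result for rank two in dimension $n-r+2$.

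Now apply Lemma~\ref{lem:rank} $r-2$ times, and then stability. Finally, every permutation of an optimal approximation of a symmetric tensor is optimal, which gives the count $d!$.
\end{proof}

In the first case, no two factor matrices of an optimizer agree, even up to the signs of their columns, since the corresponding transposition would otherwise fix it. In the second case, \cite[Theorem~4.10]{MK} provides an optimizer fixed by $G_P$. So $G_P$ is exactly the symmetry that can be guaranteed.

For odd $d$, the optimizers can also be far from every symmetric tensor.

\begin{example}
Let $d$ be odd, $P=[d]$ and $\theta_j=\pi j/d$. The numbers $e^{2i\theta_j}$ are the $d$th roots of unity, so
\[
\prod_{j=1}^d\re(e^{-i\theta_j}\zeta)=\pm2^{1-d}\re(\zeta^d).
\]
The symmetric tensor with polynomial $\re(\zeta^d)$ has $2^{d-1}$ non-zero entries, each $\pm1$. The orthogonal projection of $Y_\theta$ onto $S^d(\R^4)$ therefore has norm $2^{(1-d)/2}\|Y_\theta\|$. By Theorem~\ref{thm:prescribe}, there are tensors in $S^d(\R^4)$ whose optimal approximations $Y\in\CON_2$ all satisfy
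\[
|\langle Y,S\rangle|\le2^{1-d/2}\,\|Y\|\,\|S\|\qquad\text{for every }S\in S^d(\R^4).
\]
\end{example}

\subsection{Orthogonality between different modes}\label{sec:pattern}
For $J\subseteq[d]\times[d]$, let $\mathcal A_J$ be the set of tensors $\sigma_1\bigotimes_ju_j+\sigma_2\bigotimes_jv_j$ whose unit factors satisfy $u_j\perp v_{j'}$ for all $(j,j')\in J$. We assume that $J$ contains a pair $(j,j)$, so that the two terms are orthogonal. If $J=[d]\times[d]$, every symmetric tensor has a symmetric optimal approximation in $\mathcal A_J$ \cite[Theorem~4.11]{MK}. No smaller such $J$ has this property.

\begin{theorem}\label{thm:pattern}
For every $d\ge3$, there is a tensor $T\in S^d(\R^4)$ with the following property. If $J\ne[d]\times[d]$ contains a pair $(j,j)$, then no optimal approximation of $T$ in $\mathcal A_J$ is symmetric.
\end{theorem}

\begin{proof}
Take $P=[d]$, $\alpha_1=\alpha_2=i$ and $f=0$. Apply Lemma~\ref{lem:affine} with
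\[
\phi_1(z)=\sum_j\re(z_j^2),\qquad\phi_2(w)=\sum_j\re(w_j^2),\qquad\ell(\zeta,\zeta')=\frac{2\im\zeta\,\im\zeta'}{\sin^2(\pi/2d)} .
\]
We show that $T=T_\eps$ has the stated property for small $\eps$.

Choose $(j_0,j_0')\notin J$. Let $z_{j_0}=w_{j_0'}=i$, and let all other entries of $z$ and $w$ be $1$. Put $u_j=\iota_1z_j$, and let $v_j$ be the normalization of $\iota_2w_j+\eps g_j(w)$. Then $\langle u_j,v_{j'}\rangle$ is a multiple of $\ell(z_j,w_{j'})$, which vanishes unless $(j,j')=(j_0,j_0')$. This pair therefore satisfies the relations in $J$. By Lemma~\ref{lem:expand}, it has
\[
F_{T_\eps}=2+2(d-2)\eps^2+O(\eps^3).
\]

A symmetric tensor that is a sum of two orthogonal rank-one tensors has the form $\sigma_1u^{\otimes d}+\sigma_2v^{\otimes d}$ with $u,v$ orthonormal \cite[Theorem~4.5]{MK}. By Equation~\eqref{eq:pyth}, it is enough to show that all such pairs have $F_{T_\eps}<2+\eps^2$ for small $\eps$. If this were false, Proposition~\ref{prop:reduce} would give a point $\omega\in X$ with $\Phi(\omega)\ge1$, where the entries within each tuple agree up to sign.

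On $X_{11}$ and $X_{22}$ we have $\Phi=0$, so $\omega=(z,w)\in X_{12}$. Then $z_j^{2d}=w_j^{2d}=-1$, and hence $|\im z_j|$ and $|\im w_j|$ are at least $\sin(\pi/2d)$. This gives $|\gamma_j|\ge2$ for all $j$, so $\Phi(\omega)\le2d-2d=0$, a contradiction.
\end{proof}

\section{Conclusions}
Over the reals, and for every order $d\ge3$, all permutation symmetry can be lost in completely orthogonal approximation once $r\ge2$ and $n\ge r+2$. This happens on an open set of tensors. In the ranges listed in Table~\ref{tab:summary}, the two symmetry guarantees of \cite{MK} that hold in every dimension cannot be strengthened.

The examples are perturbative. They determine where the optimizers lie, but their advantage in approximation error is small, and we have not estimated it. We have not treated $3\le n\le r+1$, complex tensors or strong orthogonality, and we do not know how far Equation~\eqref{eq:cluster} can be relaxed. If the terms are only required to be orthogonal as tensors, a complete loss of symmetry is impossible for $d\ge\binom r2+2$. In that case at most $\binom r2$ modes are needed to keep the terms orthogonal, and Banach's theorem symmetrizes each term in the other modes.

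\end{document}
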